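# Finite-time Learning of Koopman Structure: The Condition Number of the History Stack Is the Exact Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well a library of Koopman observables can be selected from stored data in polynomial time. The cost of a library is its squared closure error on a history stack plus a penalty on its size. Let $\kappa$ bound the condition number of the Gram matrix of the stack. A meta-learner based on minimum cuts returns a library whose cost is at most $\kappa$ times the global optimum. It does not assume that a nearly invariant library exists, and its number of calls to a finite-time base learner is bounded in terms of the optimal cost rather than the dictionary size. The factor is optimal for every $\kappa>1$. Any smaller factor, even for quadratic systems and with no size penalty, would give a constant-factor approximation of Min-UnCut, which was recently shown to be NP-hard. A lower bound linear in $\kappa$ follows from classical hardness results alone. The meta-learner is exact for downward-closed polynomial libraries on tensor grids, and it extends to stacks with fewer samples than observables. If linear combinations of observables are allowed, no constant factor is attainable unless P = NP. Two worked examples illustrate the method.

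## 1 Introduction

A Koopman model replaces a nonlinear system by linear or bilinear equations for finitely many functions of the state, called observables (Williams et al., 2015; Korda and Mezić, 2018). Once the observables are fixed, fitting the model is a least-squares problem. Choosing them is harder, because the derivative of each chosen observable must again be expressed through the chosen ones. An additional observable improves the existing equations, but it brings an equation of its own, which may fit badly.

Mazouchi, Nageshrao and Modares (2021) address both tasks with two layers. A base learner fits a given library in finite time from a history stack. A meta-learner searches the subsets of a dictionary by Bayesian optimization, scoring each by its error on the stack plus a cardinality penalty. Their guarantees concern the base learner. They do not bound how many libraries must be tried, or how far the result is from the best library.

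Later work mostly prunes the span of the dictionary until it is exactly or approximately invariant (Haseli and Cortés, 2022; Shah and Cortés, 2026; Conradie et al., 2026). The closest work on selecting a subset is by Hong et al. (2026). They show that an invariant library appears as a zero block of the fitted matrix, bound the error of an orthonormal library using the Frobenius norm of that block, and detect small blocks by personalized PageRank. Their detection theorem requires small leakage, and their general bounds do not compare the selected library with the best one. Condition-number barriers are also known in sparse regression (Lin et al., 2026). There the target is fixed, so the problem is trivial without a size restriction. In library selection the targets change with the selection, and we show that the problem is hard even when size is free.

The main result is that **the best approximation factor attainable in polynomial time is exactly the condition number $\kappa$ of the stack**. Theorem 1 attains this factor and bounds the total settling time of the parameter flows. Theorem 3 shows that no smaller factor is possible. Its proof builds systems in which a well-chosen library pays about one unit of error for what an efficiently found library pays about $\kappa$ units. Corollary 2 and Theorem 2 treat badly conditioned monomials and rank-deficient stacks. Theorem 4 shows that recombining the dictionary does not remove the difficulty.

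Section 2 collects the cited results, and Section 3 states the problem. Section 4 contains the theorems and proofs. Section 5 gives examples, and Section 6 concludes.

**Notation.** The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The distance from $y$ to the column space of $H$ is $\operatorname{dist}(y,H)$. The all-ones vector is $\mathbf 1$, and $\ln_+=\max(\ln,0)$. Running times refer to rational input in binary.

## 2 Preliminaries

**Lemma 1** (Edmonds and Karp, 1972). *Consider a finite directed network whose capacities are nonnegative rationals or infinite, and which has a finite source–sink cut. From any rational feasible flow, shortest augmenting paths reach a maximum flow in polynomial time. Its value is the minimum cut capacity, and the nodes reachable from the source in its residual network form the source side of a minimum cut.*

An augmenting path ends when it reaches the sink. It therefore never decreases the flow on an arc entering the sink.

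**Definition 1.** Min-UnCut asks for an assignment of signs to the vertices of a graph that minimizes the number of edges whose ends have equal signs.

**Proposition 1.**

*(a) (OpenAI, 2026.) For every fixed $C>1$, approximating Min-UnCut within factor $C$ is NP-hard on simple unweighted graphs.*

*(b) (Chlebík and Chlebíková, 2006.) There is $\gamma\in(0,1]$ such that, given a cubic graph and an integer $k$, it is NP-hard to distinguish whether some vertex cover has size at most $k$ or all have size at least $(1+\gamma)k$.*

*(c) (Bellare et al., 1993; Arora et al., 1997.) For every fixed $c>1$, given a set system and an integer $k$, it is NP-hard to distinguish whether $k$ of the sets partition the ground set or every cover uses more than $ck$ sets.*

Part (a) comes from a recent preprint and was previously known under the Unique Games Conjecture (Khot et al., 2007). It is used only for the last sentence of Theorem 3(i).

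## 3 Problem Formulation

Consider the system
$$\dot x=F(x)+G(x)u,\qquad x\in\mathbb R^n,$$
and a dictionary of smooth observables $\xi_1,\dots,\xi_N$.

**Definition 2.** Fix a nonempty set $\theta_0$ of compulsory indices, usually those of the state coordinates. A *library* is a set $\theta$ with $\theta_0\subseteq\theta\subseteq\{1,\dots,N\}$.

Each observable supplies a regressor $z_j(x,u)$. For a linear model $z_j=\xi_j$, and the known input terms $\Psi(u)$ are appended to one compulsory regressor. For a bilinear model $z_j=\xi_j\,[1,\Psi(u)^\top]^\top$. The model of a library is
$$\dot\xi_i\approx\sum_{j\in\theta}\sigma_{ij}^\top z_j,\qquad i\in\theta .$$

Derivatives can be avoided with the filters of Mazouchi et al. (2021). For $a>0$ and zero initial filter states, put
$$\dot h_j=-ah_j+z_j,\qquad \dot l_i=-al_i+\xi_i,\qquad y_i=\xi_i-al_i-e^{-at}\xi_i(x(0)).$$
Then $\dot y_i=-ay_i+\dot\xi_i$, so $y_i-\sum_j\sigma_{ij}^\top h_j$ is the filtered model error.

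The history stack stores $p$ samples. From now on, $y_i\in\mathbb R^p$ is the vector of stored values of $y_i$, and $H_j$ is the matrix whose rows are the stored values of $h_j^\top$. Samples may carry weights that are common to all libraries. Direct samples of $z_j$ and $\dot\xi_i$ are also allowed. They are the limits of $h_j(t)/t$ and $y_i(t)/t$ in short experiments.

Write $H=[H_1,\dots,H_N]$, and let $H_\theta$ consist of the blocks indexed by $\theta$. The *closure error* and the *meta cost* are
$$E(\theta)=\sum_{i\in\theta}\operatorname{dist}(y_i,H_\theta)^2,\qquad J(\theta)=E(\theta)+\lambda|\theta|,\qquad\lambda\ge0. \tag{1}$$

**Condition 1.** The Gram matrix $S=H^\top H$ satisfies $\alpha I\preceq S\preceq\beta I$ for known rationals $0<\alpha\le\beta$. We write $\kappa=\beta/\alpha$.

**Problem 1 (Joint learning of structure and parameters).** Let $J^*=\min_\theta J(\theta)$. Find in polynomial time a library $\hat\theta$, with its least-squares parameters, such that $J(\hat\theta)\le\rho J^*$. Determine the smallest attainable *ratio* $\rho$.

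**Remark 1.** The meta loss of Mazouchi et al. (2021) averages unsquared sample errors and uses a normalization that depends on the library. In (1), all libraries are compared with the same weights and by the squared error that the base learner minimizes. Remark 2 treats $\sqrt E$. All guarantees concern the stored samples.

## 4 Main result

### 4.1 Base Learner and Meta Learner

The base learner fits one target $y_i$ against the whole dictionary. It uses the discontinuous flow of Mazouchi et al. (2021) and Romero and Benosman (2020), driven by the stored samples only:
$$\dot\sigma=-\Gamma\,\frac{\|\eta\|\,\eta}{\eta^\top S\eta},\qquad \eta=S\sigma-H^\top y_i,\qquad \sigma(0)=0, \tag{2}$$
where $\Gamma>0$. Wherever $\eta\ne0$, one has $\frac{d}{dt}\|\eta\|=-\Gamma$. Every Filippov solution therefore reaches the least-squares solution $\sigma_i$ at time $\|H^\top y_i\|/\Gamma$ and stays there. For statements about running time, (2) is replaced by rational linear algebra.

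Let $\sigma_{ij}$ be the blocks of $\sigma_i$, and let $r_i=y_i-H\sigma_i$. This one fit controls the error of observable $i$ in every library.

**Lemma 2.** *Under Condition 1, for all $i$ and $\theta$,*
$$\|r_i\|^2+\alpha\sum_{j\notin\theta}\|\sigma_{ij}\|^2\le\operatorname{dist}(y_i,H_\theta)^2\le\|r_i\|^2+\beta\sum_{j\notin\theta}\|\sigma_{ij}\|^2 .$$

**Proof.** Since $H^\top r_i=0$, every $b$ satisfies $\|y_i-Hb\|^2=\|r_i\|^2+(\sigma_i-b)^\top S(\sigma_i-b)$. Apply Condition 1 and minimize over $b$ supported on $\theta$. $\square$

Consequently the function
$$C(\theta)=\sum_{i\in\theta}\Big(\lambda+\|r_i\|^2+\beta\sum_{j\notin\theta}\|\sigma_{ij}\|^2\Big) \tag{3}$$
satisfies
$$J(\theta)\le C(\theta)\le\kappa E(\theta)+\lambda|\theta|. \tag{4}$$

The function $C$ is the capacity of a directed cut, as in Picard's (1976) treatment of closure problems. The algorithm builds its network only where the flow requires it, an idea taken from local graph clustering (Veldt et al., 2016).

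> **Algorithm 1: Meta Learner**
>
> 1. Create a source, a sink and one node per observable. Join the source to each $j\in\theta_0$ with infinite capacity, and join every $j$ to the sink with capacity $\lambda$. Start with zero flow and $U=\emptyset$.
> 2. Augment the current flow to a maximum flow. Let $\hat\theta$ be the set of observables reachable from the source in the residual network.
> 3. If $\hat\theta\subseteq U$, fit the targets in $\hat\theta$ by (2), with $H_{\hat\theta}$ in place of $H$, and stop.
> 4. Otherwise run the base learner for each $i\in\hat\theta\setminus U$. Raise the capacity from $i$ to the sink to $\lambda+\|r_i\|^2$, add arcs $i\to j$ of capacity $\beta\|\sigma_{ij}\|^2$, and add $i$ to $U$. Return to Step 2.

**Theorem 1.** *Under Condition 1, Algorithm 1 runs in polynomial time. Let $f$ be its final flow value. For every library $\theta$,*
$$J(\hat\theta)\le f\le\kappa E(\theta)+\lambda|\theta|,\qquad \lambda|U|\le f.$$
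*In particular, the algorithm has ratio $\kappa$ and certifies that $J^*\ge f/\kappa$. For $\lambda>0$, the total settling time of all its parameter flows is at most*
$$\frac{2\kappa J^*}{\lambda\Gamma}\max_i\|H^\top y_i\|.$$

**Proof.** Each pass through Step 4 enlarges $U$, so there are at most $N$ passes. Capacities only increase, so the current flow remains feasible.

Finite cuts correspond to libraries. The current capacity $C_U(\theta)$ of such a cut is at most $C(\theta)$, with equality when $\theta\subseteq U$. At termination, Lemma 1 gives
$$C(\hat\theta)=C_U(\hat\theta)=f\le C_U(\theta)\le C(\theta).$$
Together with (4), this proves the first claim.

When $i$ is added to $U$, it is reachable in the residual network of a maximum flow. Its arc to the sink is therefore saturated and carries $\lambda$. That flow never decreases, so $\lambda|U|\le f\le\kappa J^*$. Finally, there are at most $2|U|$ parameter flows, and each settles within $\max_i\|H^\top y_i\|/\Gamma$. $\square$

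Varying the penalty gives a trade-off between size and error, as it does for unbalanced cuts (Hayrapetyan et al., 2005).

**Corollary 1.** *Suppose a library of size $k$ has closure error at most $\varepsilon>0$. For any $\delta>0$, Algorithm 1 with $\lambda=\delta\kappa\varepsilon/k$ returns a library with*
$$E(\hat\theta)\le(1+\delta)\kappa\varepsilon,\qquad|\hat\theta|\le(1+1/\delta)k.$$

**Proof.** Theorem 1 gives $E(\hat\theta)+\lambda|\hat\theta|\le(1+\delta)\kappa\varepsilon$. $\square$

### 4.2 Relaxing the Condition on the Stack

Monomials are badly conditioned, but this causes no loss for a standard class of polynomial libraries. A monomial library is *downward closed* if it contains every monomial divisor of each of its members.

**Corollary 2.** *Let the dictionary consist of the monomials of degree at most $d$ in each state variable. Let the stack consist of direct samples on a tensor grid in $(x,u)$, with positive product weights and at least $d+1$ nodes per state variable. Assume that the components of $(1,\Psi)$ are linearly independent on the input grid. Then $J$ can be minimized exactly over downward-closed libraries in polynomial time.*

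**Proof.** Orthonormalize $1,x_l,\dots,x_l^d$ in each variable, and also orthonormalize $(1,\Psi)$. In the regressors, replace each monomial by the corresponding product of orthonormal polynomials, and attach the pure input terms to the constant monomial. Keep the targets unchanged.

This preserves the column space of $H_\theta$ for every downward-closed $\theta$, and it makes $S=I$. Hence $C=J$ on these libraries. The capacities are sums of squared projections, so they remain rational. Add an infinite arc from every monomial to each of its divisors. The finite cuts are now exactly the downward-closed libraries, and the proof of Theorem 1 applies. $\square$

Condition 1 requires $p\ge N$. The next result imposes it only on small sets of observables.

**Theorem 2.** *Fix $\lambda>0$, an integer $k$, $\delta\in(0,1)$ and $\kappa=\beta/\alpha$. Put*
$$m=\Big\lceil\frac{\kappa k}{\delta^2}\ln_+\frac{\max_i\|y_i\|^2}{\delta^2\lambda}\Big\rceil .$$
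*Suppose that $\alpha\|v\|^2\le\|Hv\|^2\le\beta\|v\|^2$ whenever $v$ has at most $k+m$ nonzero blocks. Then a polynomial-time algorithm returns $\hat\theta$ with $J(\hat\theta)\le\frac{\kappa}{1-\delta}J(\theta)$ for every library of size at most $k$.*

**Proof.** Obtain $\sigma_i$ by greedy regression, in the manner of Natarajan (1995). Start with empty support and $r_i=y_i$. While $\|r_i\|^2>\delta^2\lambda$ and some $j$ satisfies $\|H_j^\top r_i\|^2>\delta^2\alpha\|r_i\|^2/k$, add $j$ to the support and refit. Each step lowers $\|r_i\|^2$ by at least $\|H_j^\top r_i\|^2/\beta$, and so multiplies it by at most $1-\delta^2/(\kappa k)$. There are therefore at most $m$ steps.

Define $C$ by (3) with these $\sigma_i$ and $r_i$. The residual is orthogonal to the selected blocks, so truncating $\sigma_i$ to a library shows that $J\le C$ on all libraries.

Now let $|\theta|\le k$, let $b$ be supported on $\theta$, and put $v=\sigma_i-b$. If $\|r_i\|^2\le\delta^2\lambda$, then $|r_i^\top Hv|\le\delta\sqrt\lambda\,\|Hv\|$. Otherwise the stopping rule gives
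$$|r_i^\top Hv|=\Big|\sum_{j\in\theta}r_i^\top H_jv_j\Big|\le\delta\sqrt\alpha\,\|r_i\|\|v\|\le\delta\|r_i\|\|Hv\|.$$
In both cases,
$$\lambda+\|r_i+Hv\|^2\ge(1-\delta)\Big(\lambda+\|r_i\|^2+\alpha\sum_{j\notin\theta}\|\sigma_{ij}\|^2\Big).$$
Minimizing over $b$ and summing over $i\in\theta$ yields $C(\theta)\le\kappa J(\theta)/(1-\delta)$. A minimizer of $C$, found as in Algorithm 1, has the stated property. $\square$

### 4.3 Optimality of the Factor $\kappa$

**Theorem 3.** *Fix $\kappa>1$ and a rational $\lambda\ge0$. Restrict Problem 1 to autonomous quadratic systems, dictionaries of monomials of degree at most two with all state coordinates compulsory, and noise-free direct samples with $I\preceq S\preceq\kappa I$.*

*(i) A polynomial-time algorithm with any ratio $\rho<\kappa$ yields a polynomial-time constant-factor approximation of Min-UnCut. By Proposition 1(a), no such algorithm exists unless P = NP.*

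*(ii) Independently of Proposition 1(a), there is an absolute constant $c_0>0$ such that no polynomial-time algorithm has ratio $c_0\kappa$ unless P = NP.*

After lowering $\kappa$ slightly, we may assume that $\sqrt\kappa$ is rational. The construction uses groups of $q$ correlated regressors, namely the columns of
$$Z_0=I+(\sqrt\kappa-1)\mathbf 1\mathbf 1^\top/q .$$
Their Gram matrix $I+(\kappa-1)\mathbf 1\mathbf 1^\top/q$ has eigenvalues $1$ and $\kappa$.

**Lemma 3.** *If a fraction $d$ of the columns of $Z_0$ is dropped, the squared distance from $Z_0\mathbf 1/\sqrt q$ to the span of the others is*
$$\varphi(d)=\frac{\kappa d}{\kappa-(\kappa-1)d}.$$
*Moreover,*
$$\varphi(1)=\kappa,\qquad\varphi(d)\le\frac d{1-d},\qquad\kappa d-\varphi(d)\le\kappa^2d(1-d). \tag{5}$$

**Proof.** The residual is $Z_0v$, where the dropped entries of $v$ equal $1/\sqrt q$ and the others are free. By convexity and symmetry, the free entries may all be taken equal to $t/\sqrt q$. The squared residual is then
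$$d+(1-d)t^2+(\kappa-1)\big(d+(1-d)t\big)^2 .$$
It is minimized at $t=-(\kappa-1)d/(\kappa-(\kappa-1)d)$, with value $\varphi(d)$. The denominator equals $1+(\kappa-1)(1-d)$ and is at least $\max\{1,\kappa(1-d)\}$, which gives (5). $\square$

Thus dropping a small part of a group costs about $1$ per unit dropped, while dropping the whole group costs $\kappa$ per unit. We arrange groups in a tree in which a cost can be postponed but not avoided.

**Definition 3.** A *stage* consists of a finite set $\Omega$ partitioned into groups $B$ of size $q$, a probability $\pi$ on $\Omega$ that is constant on each group, weights $c(\omega,\omega')\ge0$, and a factor $g>0$. All numbers are rational. For $D\subseteq\Omega$, put $d_B=|D\cap B|/q$ and
$$\Phi(D)=\sum_B\pi(B)\varphi(d_B),\qquad \operatorname{cut}(D)=\sum_{\omega\notin D,\ \omega'\in D}c(\omega,\omega'),\qquad s(D)=g\,(1-\pi(D)).$$

A stage and an integer $L\ge1$ define an instance of (1), as follows. The observables are the words $\tau$ over $\Omega$ of length at most $L$. Only the empty word $\varnothing$ is compulsory. Words have masses
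$$\mu(\varnothing)=1,\qquad\mu(\tau\omega)=g\,\pi(\omega)\mu(\tau).$$

Let $Z$ be the block-diagonal matrix indexed by the words and one extra symbol $*$. It has a block $Z_0$ on each set $\{\tau\omega:\omega\in B\}$, and the entry $1$ at $\varnothing$ and at $*$. Its columns $h_\tau$ are the regressors. The column $h_*$ is not in the dictionary.

The targets are $y_\tau=y'_\tau+y''_\tau$, where $y''_\varnothing=0$ and
$$y'_\tau=\begin{cases}\sum_\omega\sqrt{\mu(\tau)\pi(\omega)}\;h_{\tau\omega},&|\tau|<L,\\[2pt] \sqrt{\kappa\mu(\tau)}\;h_*,&|\tau|=L,\end{cases}\qquad y''_{\tau\omega}=\sum_{\omega'}\sqrt{\mu(\tau)c(\omega,\omega')}\;h_{\tau\omega'} .$$

For a library $\theta$, let $D_\tau=\{\omega:\tau\omega\notin\theta\}$. Let $\theta^\circ$ be the set of words of $\theta$ all of whose prefixes lie in $\theta$.

**Lemma 4.** *(a) If $s(D)<1$, then*
$$\min_\theta E(\theta)\le\frac{\Phi(D)+\kappa\operatorname{cut}(D)}{1-s(D)}+\kappa\,s(D)^L .$$

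*(b) For $0\le V\le\kappa$, put $\Delta_V(D)=V(1-s(D))-\Phi(D)-\operatorname{cut}(D)$. Every library satisfies*
$$E(\theta)\ge V-\sum_{\tau\in\theta^\circ,\ |\tau|<L}\mu(\tau)\,\Delta_V(D_\tau).$$

**Proof.** The span of a library splits orthogonally along the blocks of $Z$, and $y'_\tau$ and $y''_\tau$ involve different blocks. Hence $E(\theta)$ is a sum of three kinds of terms.

- A word $\tau\in\theta$ with $|\tau|<L$ contributes $\mu(\tau)\Phi(D_\tau)$ through $y'_\tau$, by Lemma 3.
- A word $\tau\in\theta$ with $|\tau|=L$ contributes $\kappa\mu(\tau)$ through $y'_\tau$.
- The children of $\tau$ that lie in $\theta$ together contribute between $\mu(\tau)\operatorname{cut}(D_\tau)$ and $\kappa\mu(\tau)\operatorname{cut}(D_\tau)$ through $y''$, by Lemma 2.

For (a), take the words with no letter in $D$. Those of length $\ell$ have total mass $s(D)^\ell$, and summing the geometric series gives the bound.

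For (b), let $m_\ell$ be the mass of the words of length $\ell$ in $\theta^\circ$. Discarding nonnegative terms gives
$$E(\theta)\ge Vm_L+\sum_{\tau\in\theta^\circ,\ |\tau|<L}\mu(\tau)\big[V(1-s(D_\tau))-\Delta_V(D_\tau)\big].$$
At level $\ell$, the sum of $\mu(\tau)(1-s(D_\tau))$ equals $m_\ell-m_{\ell+1}$. These differences telescope, and $m_0=1$. $\square$

The next lemma realizes the instance by a dynamical system.

**Lemma 5.** *Suppose a polynomial-time algorithm has ratio $\rho$ on the instances of Theorem 3. For fixed $L$ and $\delta>0$, one can compute from any stage, in polynomial time, a library with $E(\theta)\le\rho\min E+\delta$.*

**Proof.** Write $y_\tau=\sum_{\tau'}A_{\tau\tau'}h_{\tau'}$, where $\tau'$ ranges over the nonempty words and $*$. Introduce a state $x_\tau$ for each word, and two more states $x_*$ and $x_0$. Let
$$\dot x_0=\dot x_*=0,\qquad\dot x_\varnothing=x_0\sum_{\tau'}A_{\varnothing\tau'}x_{\tau'},\qquad\dot x_\tau=\sum_{\tau'}A_{\tau\tau'}x_{\tau'}\quad(\tau\ne\varnothing).$$
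The dictionary consists of all states, which are compulsory, and the products $x_0x_\tau$ for nonempty words $\tau$.

Let $Z$ have $R$ rows, and choose a rational $t>0$ with $1\le t^2R\le\kappa$. For each row take four samples: $x_0=\pm1$, and the remaining state vector equal to $\pm1/t$ times that row. Multiply each sample by the weight $t/2$.

By the sign symmetries and the block structure of $Z$, the four families $\{x_0\}$, $\{x_\varnothing\}$, $\{x_{\tau'}\}$ and $\{x_0x_{\tau'}\}$ are mutually orthogonal. The first two have squared norms $t^2R$ and $1$. Each of the last two has the Gram matrix of the columns $h_{\tau'}$. Thus $I\preceq S\preceq\kappa I$.

All states except $x_\varnothing$ have zero closure error. The observables $x_\varnothing$ and $x_0x_\tau$ reproduce the errors of the words $\varnothing$ and $\tau$. The two instances therefore have the same function $E$.

Distance to a subspace is $1$-Lipschitz, so rounding $A$ to polynomially many bits changes every $E(\theta)$ by less than any prescribed constant. Multiplying the vector field by an integer $K$ multiplies $E$ by $K^2$, so the penalty contributes at most $\lambda N/K^2$ in the original units. Both effects together can be kept below $\delta$. $\square$

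**Proof of Theorem 3(i).** Choose a rational $\delta\in(0,1)$ with $\rho(1+3\delta)+2\delta\le\kappa$. Choose $q=2^r$ with $1/(q-1)\le\delta$, and then $L$ with $\kappa(1-1/q)^L\le\delta$. These constants depend only on $\kappa$ and $\rho$.

Consider a graph on a set $W$ of $\nu\ge2$ vertices. Bipartite graphs are solved directly. Otherwise let $k\ge1$ be the Min-UnCut optimum. We may treat $k$ as known, by trying every value, abandoning runs that fail, and keeping the best result.

As in Trevisan (2012), a *partial assignment* is a map $\chi:W\to\{-1,0,1\}$. An edge $\{v,v'\}$ is *bad* for $\chi$ if $\chi(v)+\chi(v')\ne0$. Put
$$\zeta=\frac{4\delta}{\kappa^2rL},\qquad C_1=\frac{\kappa^3r}{\delta}.$$

*Step 1. Given any rational probability $\pi_0$ on $W$, we compute $\chi$ with $\pi_0(\chi\ne0)\ge\zeta$ and at most $C_1k$ bad edges.*

Form the double cover on $W\times\{\pm1\}$, in which $(v,\epsilon)$ is adjacent to $(v',-\epsilon)$ whenever $\{v,v'\}$ is an edge. For $D'\subseteq W\times\{\pm1\}$, let $\partial D'$ be the number of edges of the double cover that leave $D'$.

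Define a stage with $\Omega=(W\times\{\pm1\})^r$ and $g=1$. A group consists of the $q$ sign patterns over a fixed tuple $(v_1,\dots,v_r)$, and $\pi(\omega)=\prod_l\pi_0(v_l)/2$. If $\omega$ and $\omega'$ differ only in coordinate $l$, where they are adjacent in the double cover, set
$$c(\omega,\omega')=M\prod_{l'\ne l}\frac{\pi_0(v_{l'})}2,\qquad M=\frac{\delta}{4\kappa rk}.$$
All other weights are zero. Let $D^l$ be the section of $D$ in coordinate $l$, with the other coordinates drawn from their product law. Then
$$\operatorname{cut}(D)=M\sum_{l=1}^r\mathbb E\,\partial D^l. \tag{6}$$

Let $\chi^*$ be an optimal assignment, and take $D=\{\omega:\epsilon_l=\chi^*(v_l)\text{ for all }l\}$. Every group has $d_B=1/q$, so $1-s(D)=1/q$ and $\Phi(D)\le1/(q-1)$. A section is nonempty with probability $2/q$, and it then has $\partial D^l=2k$. Hence $\operatorname{cut}(D)=\delta/(\kappa q)$. Lemma 4(a) gives
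$$\min E\le\frac q{q-1}+2\delta\le1+3\delta .$$

Lemma 5 now produces a library with $E(\theta)\le\kappa-\delta$. Since $g=1$, the masses in Lemma 4(b) sum to at most $L$. Some $D=D_\tau$ therefore has $\Delta_\kappa(D)\ge\delta/L$. By (5),
$$\frac\delta L\le\kappa^2\sum_B\pi(B)\,d_B(1-d_B)-\operatorname{cut}(D). \tag{7}$$

Associate with each section $D'$ the partial assignment
$$\chi_{D'}(v)=1_{D'}(v,+1)-1_{D'}(v,-1).$$
It has at most $\partial D'$ bad edges. Indeed, if neither lift of an edge $\{v,v'\}$ leaves $D'$, then $\chi_{D'}(v)=-\chi_{D'}(v')$.

The number $d_B(1-d_B)$ is the variance of $1_D$ on the cube $B$. By the Poincaré inequality (O'Donnell, 2014), it is at most one quarter of the sum over $l$ of the probability that flipping $\epsilon_l$ changes $1_D$. Averaging over groups and using (6) and (7), we obtain
$$\frac\delta L\le\sum_{l=1}^r\mathbb E\Big[\frac{\kappa^2}4\,\pi_0(\chi_{D^l}\ne0)-M\,\partial D^l\Big].$$
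For some section the bracket is at least $\delta/(rL)$. Its assignment has $\pi_0(\chi\ne0)\ge\zeta$ and at most $\kappa^2/(4M)=C_1k$ bad edges. There are polynomially many words and sections, so it can be found by enumeration.

*Step 2. We compute partial assignments that cover every vertex often.*

This is the multiplicative weights method (Arora et al., 2012). Give each vertex weight $1$, and let $T=\lceil4\ln\nu/\zeta\rceil$. In round $t\le T$, apply Step 1 to the normalized weights to obtain $\chi_t$ with support $A_t$. Then halve the weights in $A_t$.

Each round multiplies the total weight by at most $1-\zeta/2$. A vertex lying in $n_v$ supports thus satisfies $2^{-n_v}\le\nu e^{-\zeta T/2}$. It follows that $n_v\ge\zeta T/4$.

*Step 3. We glue the partial assignments together.*

This is a deterministic form of the rounding of Kleinberg and Tardos (2002). For $X\subseteq W$, let $b_t(X)$ count the edges inside $X$ that are bad for $\chi_t$, and let $b(X)$ be the average of $b_t(X)$ over $t$. An edge inside $X$ remains inside $X\setminus A_t$ for at most a fraction $1-\zeta/4$ of the indices $t$. Hence the inequality
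$$b_t(X)+\frac4\zeta\,b(X\setminus A_t)\le\frac4\zeta\,b(X) \tag{8}$$
holds on average over $t$. Indices with $A_t\cap X=\emptyset$ give equality. So if $X\neq\emptyset$, then (8) holds for some $t$ with $A_t\cap X\ne\emptyset$.

Start from $X=W$. Choose such a $t$, assign the signs $\chi_t$ on $A_t\cap X$, replace $X$ by $X\setminus A_t$, and repeat until $X$ is empty.

Suppose the two ends of an edge receive equal signs. At the first step that assigned one of them, the edge lay inside $X$ and was bad for $\chi_t$. Summing (8) over the steps therefore bounds the number of such edges by $4b(W)/\zeta\le(4C_1/\zeta)k$. The factor $4C_1/\zeta$ depends only on $\kappa$ and $\rho$. $\square$

**Proof of Theorem 3(ii).** Take a cubic graph on $\nu$ vertices and an integer $k$ as in Proposition 1(b). Every vertex cover has at least $\nu/2$ vertices, so we may assume $k\ge\nu/2$.

Let $\Omega$ be the set of incident edge–vertex pairs, grouped by edge, with $\pi$ uniform. Put $c(\omega,\omega')=\kappa$ for distinct pairs with the same vertex, and zero otherwise. Let $g=\nu/((1+\gamma/2)k)$. If $D$ consists of the pairs whose vertex lies outside a set $K$, then
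$$\operatorname{cut}(D)=0,\qquad s(D)=\frac{|K|}{(1+\gamma/2)k}.$$
Every other $D$ has $\operatorname{cut}(D)\ge\kappa$. Choose $L$ with $\kappa(1+\gamma/2)^{-L}\le1$.

If $K$ is a cover of size at most $k$, then $\Phi(D)\le\varphi(1/2)\le1$. Lemma 4(a) gives $\min E\le2+2/\gamma\le4/\gamma$.

Suppose instead that all covers have size at least $(1+\gamma)k$, and put $V=\gamma\kappa/6$. If $s(D)\ge1$ or $\operatorname{cut}(D)\ge\kappa$, then $\Delta_V(D)\le0$. Otherwise $D$ comes from a set $K$ with $|K|<(1+\gamma/2)k$. This set leaves at least $\gamma k/2\ge\gamma\nu/4$ of the $3\nu/2$ edges uncovered. Thus $\Phi(D)\ge V$, and again $\Delta_V(D)\le0$. Lemma 4(b) gives $\min E\ge\gamma\kappa/6$.

By Lemma 5 with $\delta=1$, any ratio $1\le\rho<\gamma^2\kappa/30$ distinguishes the two cases. Allowing for the initial adjustment of $\kappa$, we may take $c_0=\gamma^2/100$. $\square$

Theorem 3 includes $\lambda=0$, so it complements Corollary 1. Any error factor above $\kappa$ is attainable with a constant-factor increase in library size. No factor below $\kappa$ is attainable, whatever size is allowed.

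**Remark 2.** For the cost $\sqrt{E(\theta)}+\lambda|\theta|$, the threshold is $\sqrt\kappa$. The lower bound follows from the scaling in Lemma 5. For the upper bound, let $\theta^*$ be optimal, with error $E^*>0$, and apply Theorem 1 with penalty $2\lambda\sqrt{\kappa E^*}$. The inequality $\sqrt E\le(E+\kappa E^*)/(2\sqrt{\kappa E^*})$ gives
$$\sqrt{E(\hat\theta)}+\lambda|\hat\theta|\le\sqrt{\kappa E^*}+\lambda|\theta^*| .$$
If $E^*=0$, any sufficiently small positive penalty works. The penalty need not be known, because minimum cuts for all penalties can be listed in polynomial time (Gallo et al., 1989).

### 4.4 Linear Combinations of Observables

One might try to remove $\kappa$ by searching over all subspaces of the span of the dictionary. Consider an autonomous system with independent regressor columns $h_j$, and define a linear map by $\mathcal Lh_j=y_j$. For a subspace $\mathcal V$ of their span that contains the compulsory columns, with orthogonal projector $P$, put
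$$J(\mathcal V)=\|(I-P)\mathcal LP\|_F^2+\lambda\dim\mathcal V .$$
This is the meta cost of any orthonormal library spanning $\mathcal V$. It does not depend on the basis of the dictionary, so $\kappa$ may be taken arbitrarily close to $1$.

**Theorem 4.** *Unless P = NP, no polynomial-time algorithm minimizes $J(\mathcal V)$ within a constant factor, even for linear systems with one compulsory observable.*

**Proof.** We use the exact-cover encoding familiar from sparse regression (Natarajan, 1995; Foster et al., 2015). Take a set system as in Proposition 1(c), with an integer $c\ge3$ and incidence vectors $B_1,\dots,B_\nu\in\{0,1\}^m$. Let $\lambda=1$ and $M=3ck$. In $\mathbb R^{1+m+\nu}$, set
$$h_0=(1,0,0),\qquad h_j=(0,B_j,e_j/M),\qquad y_0=(0,M\mathbf 1,0),\qquad y_j=jRh_j,$$
where $e_j$ is the $j$-th unit vector and
$$Q=\nu\big(\nu^2(m+1)M+\nu+1\big)^\nu,\qquad R=4\nu^2mQM^2 .$$
These numbers have polynomial length. The data are direct samples of $\dot x_0=x_*$, $\dot x_*=0$, $\dot x_j=jRx_j$. The dictionary is $x_0,\dots,x_\nu$, with $x_0$ compulsory.

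If $k$ sets partition the ground set, their columns together with $h_0$ span a subspace of cost at most $2k+1\le3k$.

Conversely, suppose $J(\mathcal V)\le ck$. Write $\mathcal V=\mathbb Rh_0\oplus\mathcal V'$ with $\mathcal V'\subseteq\operatorname{span}(h_1,\dots,h_\nu)$, and let $P'$ project onto $\mathcal V'$. The vector $v=P'y_0=\sum_jt_jh_j$ satisfies $\|y_0-v\|\le\sqrt{ck}<M/2$. Hence $K=\{j:t_j\ge M/(2\nu)\}$ is a cover.

On $\operatorname{span}(h_1,\dots,h_\nu)$, define $\Lambda h_j=jh_j$ and $\Lambda'=\Lambda-(I-P')\Lambda P'$. The map $\Lambda'$ preserves $\mathcal V'$, and $\|\Lambda-\Lambda'\|\le M/R\le1$. Since $\|\sum_jb_jh_j\|\ge\|b\|/M$, we also have $\|\Lambda\|\le\nu^2(m+1)M$.

Let $f_j(t)=\prod_{i\ne j}(t-i)/(j-i)$, with $1\le i\le\nu$. Telescoping the product gives $\|f_j(\Lambda)-f_j(\Lambda')\|\le QM/R$. Now $f_j(\Lambda)v=t_jh_j$, while $f_j(\Lambda')v\in\mathcal V'$ and $\|v\|\le M\sqrt m$. For $j\in K$, this yields
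$$\|(I-P')h_j\|\le\frac{2\nu QM\sqrt m}{R}<\frac1{M\sqrt\nu}.$$
Every nonzero $w=\sum_{j\in K}b_jh_j$ therefore satisfies $\|(I-P')w\|<\|b\|/M\le\|w\|$. So $P'$ is injective on the span of these columns, and $|K|\le\dim\mathcal V'\le ck$.

A ratio $c/3$ would thus distinguish the two cases of Proposition 1(c), and $c$ is arbitrary. $\square$

## 5 Examples

Both examples are computed by hand in the setting of Corollary 2. The states are sampled on Gauss–Hermite grids, and the inner product is normalized to total mass one. The Hermite polynomials $\mathrm{He}_k$ are then orthogonal, with squared norms $k!$. The constant and the states are compulsory.

**Example 1.** Consider the first system of Mazouchi et al. (2021),
$$\dot x_1=-x_1,\qquad\dot x_2=-x_2+x_1^4-2x_1^2+u,$$
with any dictionary degree $d\ge4$. We have $x_1^4-2x_1^2=\mathrm{He}_4+4\mathrm{He}_2+1$. The network therefore has arcs $x_2\to x_1^2$ and $x_2\to x_1^4$ of capacities $32$ and $24$. The powers of $x_1$ point only to lower powers. The competing libraries are:

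| Added observables | Meta cost | Optimal for |
|---|---|---|
| none | $56+3\lambda$ | $\lambda\ge32$ |
| $x_1^2$ | $24+4\lambda$ | $12\le\lambda\le32$ |
| $x_1^2,x_1^3,x_1^4$ | $6\lambda$ | $\lambda\le12$ |

Algorithm 1 examines at most six targets, however large $d$ is.

**Example 2.** Consider
$$\dot x_1=-x_1+3x_2,\qquad\dot x_2=-x_2,\qquad\dot x_3=-x_3+x_1^2 .$$
The compulsory library has closure error $2$. Adding $x_1^2$, $x_1x_2$ and $x_2^2$ in turn gives errors $36$, $18$ and $0$. No addition of one or two observables lowers the cost, so a local search using such moves stops at once.

The network contains the path $x_3\to x_1^2\to x_1x_2\to x_2^2$ with capacities $2$, $36$ and $18$. Each of its last three nodes has an arc of capacity $\lambda$ to the sink. The maximum flow is $4\lambda+\min(2,3\lambda)$, and Algorithm 1 returns the exact model for $\lambda<2/3$.

## 6 Conclusion

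The conditioning of the history stack determines how well Koopman structure can be learned efficiently. A minimum-cut meta-learner combined with a finite-time base learner comes within a factor $\kappa$ of the best library and certifies its result. In the worst case, no smaller factor is attainable in polynomial time. A better guarantee must therefore come from a better-conditioned stack or from additional structure, such as the downward-closed libraries of Corollary 2.

## References

S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.*, 54(2), 1997.

S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8, 2012.

M. Bellare, S. Goldwasser, C. Lund, and A. Russell. Efficient probabilistically checkable proofs and applications to approximation. *STOC*, 1993.

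M. Chlebík and J. Chlebíková. Complexity of approximating bounded variants of optimization problems. *Theoret. Comput. Sci.*, 354(3), 2006.

G. Conradie, N. Boullé, J.-C. Loiseau, S. L. Brunton, and M. J. Colbrook. Trustworthy Koopman operator learning: invariance diagnostics and error bounds. arXiv:2603.15091, 2026.

J. Edmonds and R. M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *J. ACM*, 19(2), 1972.

D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. *COLT*, 2015.

G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.*, 18(1), 1989.

M. Haseli and J. Cortés. Learning Koopman eigenfunctions and invariant subspaces from data: symmetric subspace decomposition. *IEEE Trans. Automat. Control*, 67(7), 2022.

A. Hayrapetyan, D. Kempe, M. Pál, and Z. Svitkina. Unbalanced graph cuts. *ESA*, 2005.

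H. Hong, Q. Li, M. J. Colbrook, and H. Lyu. Finding Koopman invariant subspaces via personalized PageRank. arXiv:2605.24666, 2026.

S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 37(1), 2007.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM*, 49(5), 2002.

M. Korda and I. Mezić. Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control. *Automatica*, 93, 2018.

H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

M. Mazouchi, S. Nageshrao, and H. Modares. Finite-time Koopman identifier: a unified batch-online learning framework for joint learning of Koopman structure and parameters. arXiv:2105.05903, 2021.

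B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 24(2), 1995.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

OpenAI. Constant-factor hardness of Min-UnCut. Preprint, github.com/openai/math, September 2026.

J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22(11), 1976.

O. Romero and M. Benosman. Finite-time convergence in continuous-time optimization. *ICML*, 2020.

D. Shah and J. Cortés. A unified algebraic framework for subspace pruning in Koopman operator approximation via principal vectors. arXiv:2603.29001, 2026.

L. Trevisan. Max cut and the smallest eigenvalue. *SIAM J. Comput.*, 41(6), 2012.

N. Veldt, D. F. Gleich, and M. W. Mahoney. A simple and strongly-local flow-based method for cut improvement. *ICML*, 2016.

M. O. Williams, I. G. Kevrekidis, and C. W. Rowley. A data-driven approximation of the Koopman operator: extending dynamic mode decomposition. *J. Nonlinear Sci.*, 25(6), 2015.
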